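# Dynamic Pricing and Demand Learning with Scarce Inventory: The Exact Cost of Limited Price Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller has $n$ periods to sell a fixed stock, does not know the demand function, and may change price at most $m$ times. With unlimited stock and finitely many demand hypotheses, the optimal regret is known to be of order $\log^{(m)}n$, the $m$-fold iterated logarithm. We determine the optimal regret under scarce stock, including its leading constant, for every budget $m$ that grows faster than $\sqrt{\log n}$. It is $Km\Psi(\log n/m)$, where $K$ is an explicit constant and $\Psi$ is an explicit function that does not depend on the model. In particular, $\Theta(\log^2n)$ price changes are necessary and sufficient for bounded regret against the optimal dynamic program. We also solve the problem in which the dates of the changes are fixed in advance. Finally, for a continuous prior, we show that learning demand has the same effect on the revenue loss as squaring the horizon.

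## 1 Introduction

A seller changes price for two reasons: she has learned something about demand, or sales have drifted away from the pace that her stock can support. When only a few changes are permitted, both needs draw on the same budget.

Simchi-Levi, Wang and Weinstein (2014) measured the first need. With finitely many demand hypotheses and unlimited inventory, $m$ changes give regret of order $\log^{(m)}n$. A handful of changes therefore comes very close to the bounded regret of unrestricted pricing (Harrison et al. 2012). For scarce inventory they obtained $O(\sqrt n)$ for every $m$, and left open what further changes are worth.

This paper asks how many changes scarce inventory requires for bounded regret, and exactly how much is lost with fewer. The benchmark is a clairvoyant who knows demand and follows the optimal dynamic program. Our main result is a single formula for the optimal regret, with the following limiting forms. Here $\gamma$ is Euler's constant.

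| Budget | Changes at any time | Changes on preset dates |
|---|---|---|
| $\sqrt{\log n}\ll m\ll\log n$ | $Km\,n^{1/m}/(2e^\gamma)$ | $Km\,n^{1/m}$ |
| $m\sim\alpha\log n$ | $K\alpha\Psi(1/\alpha)\log n$ | $K(\alpha e^{1/\alpha}-\alpha-1)\log n$ |
| $\log n\ll m\ll\log^2n$ | $K\log^2n/(6m)$ | $K\log^2n/(2m)$ |
| $m=\Omega(\log^2n)$ | bounded | bounded |

Every asymptotic formula in the table is both an upper and a lower bound, for each instance satisfying our assumptions. To our knowledge the result is new even when demand is known.

Three conclusions follow. First, the benefit of additional changes fades slowly under scarcity, and bounded regret needs $\log^2n$ of them. Second, freedom to choose when to reprice matters: in the third regime it is worth as much as tripling the budget. Third, learning among finitely many hypotheses is free to leading order, while learning a continuous parameter replaces $n$ by $n^2$ in the loss against the deterministic relaxation.

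The proofs follow the expected leftover stock at the current price, measured in standard deviations. On a logarithmic clock this quantity behaves like the diffusion $dz=\frac12z\,du+dB$, whether the uncertainty comes from future sales or from an unknown parameter. The formula for $\Psi$ is the cost of controlling this process by occasional resets. We work directly in discrete time, because locating the $\log^2n$ threshold requires approximation errors that stay bounded as $n$ grows.

§2 discusses earlier work and §3 sets up the model. §4 proves the main result, and §5 treats continuous priors. §6 tabulates the constants. The lemmas are proved in the appendix.

## 2 Related Literature

For known demand, Gallego and van Ryzin (1994) showed that a fixed price loses $O(\sqrt n)$ against the deterministic, or fluid, relaxation. Jasin (2014) reduced this to $O(\log n)$ and obtained similar guarantees with infrequent updates; see also Chen et al. (2016). Wang and Wang (2022) proved that re-solving in every period has bounded regret against the dynamic program, whose value lies $\Theta(\log n)$ below the fluid value. These are the closest results to ours. They do not determine how many price changes bounded regret requires. Our Lemma 3 refines their second-order expansion around the stock per remaining period.

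For unknown demand, Cheung et al. (2017) give the published form of the iterated logarithm bounds, including the lower bound. Broder (2011) and Chen, Chao and Wang (2020) study limited price changes with a continuous parameter, in models without a fixed initial stock. Chen et al. (2021) treat finite capacity and well-separated parametric demand, and come within a logarithmic factor of the optimal rate. Simchi-Levi et al. (2019) find worst-case exponents, all at least $1/2$, for networks with finitely many prices and limited switches. The logarithmic cost of steering a response to a target level goes back to Lai and Robbins (1979).

In quantity-based revenue management, $O(\log\log n)$ re-optimizations suffice for bounded regret (Bumpensanti and Wang 2020, Li et al. 2024). Those budgets limit computation, and the action may still change in every period. Li et al. concentrate their updates at both ends of the horizon, as our clock does in §5.

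Bands of inaction, and their verification by smooth fit, are classical in the theory of menu costs (Barro 1972, Dixit 1991). The factor three between event-triggered and periodic control of Brownian motion appears in Åström and Bernhardsson (2002). The constant $1/6$ appears in Fukasawa's (2014) work on discretizing stochastic integrals. We borrow the threshold idea from this literature, and our formula recovers those two constants when $m\gg\log n$.

## 3 Problem Formulation and Assumptions

The seller starts with $s=\lfloor n\bar s\rfloor$ units. In period $t=1,\dots,n$ she posts a price $p_t\in\mathcal P=[\underline p,\bar p]\subset(0,\infty)$. If stock remains, one unit is sold ($X_t=1$) with conditional probability $\lambda(p_t,\theta)$; otherwise $X_t=0$. The parameter $\theta$ is drawn once from a prior $q$. The seller observes past sales and may randomize. The sale closes early only when stock runs out, and closing is not a price change.

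For each $\theta$, we assume that $\lambda(\cdot,\theta)$ is $C^3$, takes values in $(0,1)$, and has a negative derivative. Let $r_\theta(x)$ be the expected revenue per period at the price whose sale probability is $x$. We assume $r_\theta''<0$ on the range of $\lambda(\cdot,\theta)$.

Call $\theta$ *scarce* if $\bar s$ is interior to that range and $r_\theta'(\bar s)>0$. Call it *ample* if the maximizer of $r_\theta$ is less than $\bar s$. The *fluid price* of $\theta$ has sale probability $\bar s$ in the first case and maximizes revenue in the second. Put $\kappa(\theta)=-r_\theta''(\bar s)$ for scarce $\theta$ and $\kappa(\theta)=0$ for ample $\theta$. Define
$$\sigma^2=\bar s(1-\bar s),\qquad K=\tfrac12\sigma^2\,\mathbb E_q\kappa(\theta).$$

### 3.1 Bayesian Regret

The regret $\Delta_n^\pi$ of a policy $\pi$ is the optimal expected revenue of a seller who knows $\theta$ and changes price freely, minus the expected revenue of $\pi$, averaged over $q$. Let $\Delta_n^*(m)$ be its infimum over policies that make at most $m$ changes on every sample path. Let $\Delta_n^{\rm cal}(m)$ be its infimum over *calendar policies*. These choose prices adaptively, but may change them only in $m$ periods fixed in advance.

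We write $f_n\approx g_n$ if, for every $\epsilon>0$, there is a constant $C_\epsilon$ such that
$$|f_n-g_n|\le\epsilon g_n+C_\epsilon\quad\text{for all }n.$$
Thus $f_n/g_n\to1$ if $g_n\to\infty$, and $f_n$ is bounded exactly when $g_n$ is.

### 3.2 Two Cost Functions

Let $N$ be standard normal, and define
$$H(z)=\mathbb E\log\frac{(z+N)^2}{N^2},\qquad J(z)=z^2-H(z).$$
Adding independent normal variables shows that
$$\mathbb EH\big(\sqrt\rho\,z+\sqrt{\rho-1}\,N\big)=H(z)+\log\rho\qquad(\rho\ge1).\tag{1}$$
Differentiating at $\rho=1$ gives $H''+zH'=2$. Since $H$ is even,
$$H'(z)=2z\int_0^1e^{-z^2(1-y^2)/2}\,dy=2\int_0^\infty\sin(\omega z)e^{-\omega^2/2}\,d\omega.\tag{2}$$
Hence $H'$, $H''$ and $H'''$ are bounded. On $(0,\infty)$ the ratio $H'(z)/z$ decreases strictly from $2$, and $zH'(z)\to2$ at infinity. Both $H$ and $J$ increase with $|z|$ from the value $0$. We have $J(z)\sim z^4/6$ at zero, and $H(z)=\log(2e^\gamma z^2)+o(1)$ at infinity because $\mathbb E\log N^2=-\gamma-\log2$. Also, $zJ'(z)/J(z)$ is bounded.

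Define $\Psi$ and $\psi$ on $[0,\infty)$ by
$$\Psi(H(b))=J(b),\qquad\psi(\ell)=e^\ell-1-\ell.$$
Then
$$\Psi(\ell)\sim\ell^2/6\quad(\ell\to0),\qquad\Psi(\ell)\sim e^\ell/(2e^\gamma)\quad(\ell\to\infty).\tag{3}$$
In particular, $\Psi$ and $\psi$ are within constant factors of each other, as are $1+b^2$ and $e^{H(b)}$.

## 4 Basic Model: Finitely Many Demand Hypotheses

We first reduce pricing to a tracking problem, then solve that problem, and finally add a short learning phase.

§4.1 and §4.2 handle two priors at once. We write $\chi=0$ for a point mass at a scarce $\theta$, and $\chi=1$ for the continuous prior of §5, whose posterior is controlled by Lemma 4. The reader may take $\chi=0$ at first. In these two subsections we allow any initial stock with $|s-n\bar s|\le\sqrt n$.

### 4.1 Reduction to a Tracking Problem

Let $\mathbb P$ and $\mathbb E$ refer to the reweighted prior $\kappa(\theta)q(d\theta)/\mathbb E_q\kappa$. Define the normalized loss of a policy by
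$$\Lambda=\frac2{\sigma^2}\,\mathbb E\left[\frac{n\,r_\theta(s/n)-\sum_tp_tX_t}{\kappa(\theta)}\right].$$
Its expected loss against the fluid value, under the original prior, is $K\Lambda$.

Fix a small $\delta>0$ such that, for all $\theta$, the interval $[\bar s-\delta,\bar s+\delta]$ lies in the range of $\lambda(\cdot,\theta)$ and $r_\theta'>0$ on it. Positive constants $C,c$, and those in $O(\cdot)$, may depend on the model and on $\delta$. Constants $C_0,c_0$ depend only on the model. All may change from line to line, and $n$ is assumed large.

Let $\tau_t=n-t+1$, and let $x_t$ be the stock at the start of period $t$ divided by $\tau_t$. Set
$$\zeta=\min\{t:|x_t-\bar s|>\delta\text{ or }t=n\}.$$
Stock is positive in all periods before $\zeta$. Let $\mathbb E_t$ denote expectation given the seller's information once $p_t$ has been chosen. Write $\lambda_t=\lambda(p_t,\theta)$, with conditional mean $\hat\lambda_t$ and conditional variance $V_t$. Define
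$$w_t=x_t-\hat\lambda_t,\qquad a_t=\frac1{\tau_t}+\frac\chi t,\qquad z_t=\frac{w_t}{\sigma\sqrt{a_t}},\qquad v_t=\tau_t^2a_t.$$
If the price never changed again, stock minus remaining demand would have mean $\tau_tw_t$ and variance about $\sigma^2v_t$. So $z_t$ is the standardized expected leftover.

The clock is
$$u_t=\log(v_1/v_t)=\log(n/\tau_t)+\chi\log t,\qquad L:=u_n=(1+\chi)\log n.$$
For $t<n$ put $\rho_t=v_t/v_{t+1}$. Each of $\rho_t-1$, $\log\rho_t$ and $a_{t+1}$ equals $a_t+O(a_t^2)$ and is within constant factors of $a_t$. Also $\sum_ta_t=L+O(1)$ and $\sum_ta_t^2\le C$.

The *tracking cost* of a policy is
$$S=\mathbb E\sum_{t<\zeta}a_tz_t^2.$$
All approximation errors will be bounded by
$$\eta_t=\begin{cases}a_t^{3/2}+a_t\big(|x_t-\bar s|+|w_t|\big)+|V_t-\chi\sigma^2/t|,&t<\zeta,\\ a_t,&t\ge\zeta.\end{cases}$$
Finally, let $z_t^+$ be the value that $z_{t+1}$ would take if $p_{t+1}=p_t$.

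**Lemma 1.** *For $t<\zeta$ we have $z_t^+=\sqrt{\rho_t}\,z_t+\xi_t$, where*
$$\mathbb E_t\xi_t=0,\qquad|\xi_t|\le C\sqrt{a_t},\qquad\mathbb E_t\xi_t^2=\rho_t-1+O(\eta_t).$$
*Moreover, for every $z$ with $|z|\le|z_t|$,*
$$\mathbb E_tH(\sqrt{\rho_t}\,z+\xi_t)-H(z)=a_t+O(\eta_t),\qquad\mathbb E_tJ(\sqrt{\rho_t}\,z+\xi_t)-J(z)=a_tz^2+O(\eta_t).\tag{4}$$

By (4), $H$ measures elapsed clock time and $J$ measures accumulated cost. Letting $|z|$ grow from $0$ to $b$ takes about $H(b)$ time and costs about $J(b)$. This explains the definition of $\Psi$.

**Lemma 2.** *Let $W_T=\{t\le n:a_t\le1/T\}$. For every policy and every $T\ge1+S$,*
$$\mathbb E\sum_{t\in W_T}\eta_t\le C\sqrt{\frac{1+S}T},\qquad\sum_{t\notin W_T}a_t\le C\log(2T),\qquad\mathbb E\sum_{t\le n}\eta_t\le C\log(2+S).$$

**Lemma 3.** *(a) Every policy satisfies $\Lambda\ge L+cS-C$ and*
$$\Lambda\ge L+(1-C_0\delta)\,\mathbb E\sum_{t<\zeta}\min\{a_tz_t^2,c\}-C\log(2+S).$$
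*(b) If $\beta\ge1$ and $\|z_t\mathbf 1\{t<\zeta\}\|_4\le\beta$ for all $t$, then $\Lambda\le L+(1+C_0\delta)S+C\beta^2$.*

To *reset* in a period $t<\zeta$ means to choose the price for which $z_t=0$. Such a price exists by continuity and the choice of $\delta$. Resetting in every period gives $S=0$, so the optimal unrestricted loss is $L+O(1)$ by Lemma 3. Applying this with $\chi=0$ to each $\theta$ evaluates the clairvoyant's revenue, with uniform constants. Therefore every policy satisfies
$$\Delta_n^\pi=K(\Lambda-\log n)+O(1).\tag{5}$$

### 4.2 Effectiveness of Limited Price Changes

Assume $m=m(n)$ and $m/\sqrt{\log n}\to\infty$. Put $\ell=L/m$. Both heuristics below reset in period 1, which is not a price change, and make no changes from period $\zeta$ on.

**Heuristic $h$.** Let $A=(\sqrt L\min\{m,L\})^{1/2}$ and $\ell'=(L+A)/(m-1)$. Choose $b>0$ with $H(b)=\ell'$. Reset in period $t+1$ whenever $|z_t^+|\ge b$. Let $t^*$ be the first period in which a reset brings the number of resets after period 1 above $(u_{t^*}+A)/\ell'$, with $t^*=\infty$ if this never happens. After $t^*$, ignore the threshold and reset whenever $\lfloor(u_t+A)/\ell'\rfloor$ increases.

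**Heuristic $h'$.** Reset whenever $\lfloor u_t/\ell\rfloor$ increases.

Through period $t$, heuristic $h$ makes at most $\lfloor(u_t+A)/\ell'\rfloor+1\le m$ changes. Heuristic $h'$ is a calendar policy with at most $m$ dates.

**Proposition 1.** *Uniformly over $|s-n\bar s|\le\sqrt n$,*
$$\inf_{m\text{ changes}}\Lambda-L\approx m\Psi(L/m),\qquad\inf_{m\text{ preset dates}}\Lambda-L\approx m\psi(L/m).$$

*Proof.* Let $M=m\psi(\ell)$. We have $e^\ell\le C(1+M/m)$, $M\le Le^\ell$ and $\ell=o(\sqrt L)$. Hence
$$\log(2+M)=o(\sqrt L),\qquad e^\ell\log(2+M)\le\epsilon M+C_\epsilon\quad\text{for every }\epsilon>0.\tag{6}$$
By (3) and continuity,
$$\tilde\ell-\ell=o(\min\{1,\ell\})\quad\Longrightarrow\quad\Psi(\tilde\ell)\sim\Psi(\ell)\ \text{ and }\ \psi(\tilde\ell)\sim\psi(\ell).\tag{7}$$
The hypothesis of (7) holds whenever $\tilde\ell=(L+o(\min\{m,L\}))/(m+O(1))$. In particular it holds for $\ell'$.

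Set $\xi_t=0$ for $t\ge\zeta$. If the price is constant in periods $j,\dots,t$ and $t<\zeta$, then
$$z_t=\sqrt{v_j/v_t}\,z_j+G_{j,t},\qquad G_{j,t}:=\sum_{i=j}^{t-1}\sqrt{v_{i+1}/v_t}\;\xi_i.$$
Note that $\sum_{i=j}^{t-1}(v_{i+1}/v_t)(\rho_i-1)=e^{u_t-u_j}-1$. By Burkholder's inequality, a sum of martingale differences bounded by constants $c_i$ has $L^p$ norm at most $C_p(\sum c_i^2)^{1/2}$. Lemma 1 therefore gives
$$(\mathbb E_jG_{j,t}^4)^{1/2}\le C(e^{u_t-u_j}-1),\tag{8}$$
$$\mathbb EG_{j,t}^2=e^{u_t-u_j}-1+O\Big(\sum_{i=j}^{t-1}e^{u_t-u_{i+1}}\,\mathbb E\eta_i\Big).\tag{9}$$
Comparing the term for each $t>j$ with an integral over $[u_{t-1},u_t]$ gives
$$\sum_{t=j}^ka_t(e^{u_t-u_j}-1)\le\psi(u_k-u_j)+Ce^{u_k-u_j}\sum_{t=j}^ka_t^2.\tag{10}$$

*Step 1: upper bound for $h'$.* The calendar divides the horizon into at most $m+1$ intervals $[j,k]$, each with $u_k-u_j<\ell$, and with $z_j=0$ if $j<\zeta$. By (8) and (10), $S\le C(1+M)$, and Lemma 3(b) applies with $\beta^2=Ce^\ell$.

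For fixed $i$, the sum of $a_te^{u_t-u_{i+1}}$ over later periods $t$ of the same interval is at most $Ce^\ell$. So (9), (10) and Lemma 2 give
$$S\le(m+1)\psi(\ell)+Ce^\ell\log(2+M).$$
Lemma 3(b) and (6) now yield $\Lambda-L\le(1+C_0\delta)M+C$.

*Step 2: upper bound for $h$.* Write $S=S_1+S_2$, where $S_1$ covers the periods before $t^*$. Given the history at $t^*$, the remaining reset dates are fixed and $z_{t^*}=0$. By (7), (8) and (10),
$$S_2\le C(1+M)\,\mathbb P(t^*<\infty).$$
Before $\zeta\wedge t^*$ we have $|z_t|<b$. So Lemma 3(b) again applies with $\beta^2=Ce^\ell$.

By (4) and Lemma 2,
$$S_1=\mathbb E\sum_{t<\zeta\wedge t^*}\big(J(z_t^+)-J(z_t)\big)+O(\log(2+S)).$$
On each stretch between resets, the sum telescopes to $J(z_t^+)$, where $t$ is the last period of the stretch. Since $|w_t|\le1$, Lemma 1 gives $|z_t^+|\le b+C\sqrt{a_t}$. If this overshoot $C\sqrt{a_t}$ is at most $\delta b$, then $J(z_t^+)\le(1+C_0\delta)J(b)$. Otherwise $|z_t^+|=O(\sqrt{a_t})$ and $J(z_t^+)\le Ca_t^2$. Since $J(b)=\Psi(\ell')$,
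$$S_1\le(1+C_0\delta)(m+1)\Psi(\ell')+C\log(2+S).$$
In particular, $S\le C(1+M)$.

It remains to show that $t^*$ is rarely finite. Each completed stretch before $t^*$ raises $H$ from $0$ to at least $\ell'$. On $\{t^*<\infty\}$, therefore,
$$\sum_{t<\zeta\wedge t^*}\big(H(z_t^+)-H(z_t)-\log\rho_t\big)>A.$$
By (4), the left side is a stopped martingale plus $O(\sum_t\eta_t)$. Since $H$ is Lipschitz, the martingale has variance at most $C\sum_ta_t\le CL$. Markov's inequality and (6) give
$$\mathbb P(t^*<\infty)\le C\,\frac{\sqrt L+\log(2+M)}A\to0.$$
Lemma 3(b), (6) and (7) yield $\Lambda-L\le(1+C_0\delta)m\Psi(\ell)+C$.

*Step 3: preparation for the lower bounds.* By the first inequality of Lemma 3(a), we may assume $M\ge1$ and $S\le CM$. The former implies $\ell\ge c/L$. Put
$$Z=Le^\ell,\qquad W=W_{Z^{10}},\qquad U=\sum_{t\in W}a_t,\qquad\ell^*=\frac U{m+1}.$$
The set $W$ is an interval because $a_t$ is convex in $t$. Since $1+S\le CZ$, Lemma 2 gives
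$$\mathbb E\sum_{t\in W}\eta_t\le CZ^{-9/2},\qquad U=L+o(\sqrt L).\tag{11}$$
Thus (7) applies to $\ell^*$.

*Step 4: lower bound for all policies.* Now choose $b>0$ with $H(b)=\ell^*$, so that $c/L\le b^2\le Ce^\ell$. Define
$$g=\frac{2b}{H'(b)}-1,\qquad f=gH-J,\qquad\bar f(z)=f(\min\{|z|,b\}).$$
Then $0<g\le Ce^\ell$. Since $H'(z)/z$ is decreasing, $f$ increases on $[0,b]$ and decreases afterwards. Consequently $\bar f\ge f$, $0\le\bar f\le f(b)$, and $\bar f$ is nondecreasing in $|z|$.

Fix $t\in W$ with $t<\zeta$, and let $z$ be $z_t$ clipped to $[-b,b]$. We claim that
$$\bar f(z_t^+)\ge\bar f(\sqrt{\rho_t}\,z+\xi_t)\ge f(\sqrt{\rho_t}\,z+\xi_t).$$
If $z=z_t$, the first inequality is an equality. Otherwise $|z|=b$ and $|\xi_t|\le CZ^{-5}\le b$, so $\sqrt{\rho_t}\,z+\xi_t$ lies between $0$ and $z_t^+$. This proves the claim. Since $\bar f(z_t)=f(z)$, (4) gives
$$\mathbb E_t\bar f(z_t^+)-\bar f(z_t)\ge a_t\big(g-\min\{z_t^2,b^2\}\big)-Ce^\ell\eta_t.$$

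The periods $t\in W$ with $t<\zeta$ form at most $m+1$ stretches of constant price. On each, the increments $\bar f(z_t^+)-\bar f(z_t)$ telescope to at most $f(b)$. Their total is therefore at most
$$(m+1)f(b)=gU-(m+1)\Psi(\ell^*).$$
The sum of $ga_t$ over the same periods is at least $gU-g\sum_{t\in W}\eta_t$. Taking expectations and using (11),
$$\mathbb E\sum_{t\in W,\,t<\zeta}a_t\min\{z_t^2,b^2\}\ge(m+1)\Psi(\ell^*)-o(1).$$
On $W$ we have $a_tb^2=o(1)$. So Lemma 3(a), (6) and (7) give $\Lambda-L\ge(1-C_0\delta)m\Psi(\ell)-C$.

*Step 5: lower bound for calendar policies.* The calendar cuts $W$ into at most $m+1$ deterministic intervals. For $t\in W$, let $j=j(t)$ be the first period of its interval with $u_t-u_j\le\ell^*$. Write $G=G_{j,t}$ and $R=Z^2$. By (8), $\mathbb E_jG^2\le2R^2$. For any $\mu$ known in period $j$,
$$\mathbb E_j\min\{(\mu+G)^2,4R^2\}\ge2R^2\Big(1-\mathbb E_j\cos\frac{\mu+G}R\Big)\ge2R^2\big(1-|\mathbb E_je^{\mathrm iG/R}|\big)\ge\mathbb E_jG^2-\frac{\mathbb E_j|G|^3}{3R}.$$
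With (8), (9) and (11), this gives
$$\mathbb E\big[\min\{z_t^2,4R^2\}\mathbf 1\{t<\zeta\}\big]\ge e^{u_t-u_j}-1-Ce^\ell Z^{-9/2}-Ce^{3\ell/2}Z^{-2}-4Z^4\,\mathbb P(t\ge\zeta).$$
Multiply by $a_t$ and sum over $W$. The three error terms contribute $O(Z^{-1/2})$; for the last one, use (11) and $\eta_t=a_t$ for $t\ge\zeta$.

On $W$ the clock has steps $O(Z^{-10})$, and $\sum_{t\in W}a_t^2=O(Z^{-10})$. An interval on which $\sum a_t=U_i$ therefore contributes at least
$$\int_0^{U_i}\big(e^{\min\{u,\ell^*\}}-1\big)\,du-Ce^\ell U_iZ^{-10}.$$
The integral is convex in $U_i$, and $\sum_iU_i=(m+1)\ell^*$. By Jensen's inequality, counting empty intervals if necessary, the total is at least $(m+1)\psi(\ell^*)-o(1)$. Since $4R^2a_t=o(1)$ on $W$, Lemma 3(a), (6) and (7) give $\Lambda-L\ge(1-C_0\delta)M-C$.

In all four bounds $\delta$ can be taken arbitrarily small. □

### 4.3 The Optimal Regret

A price is *discriminative* if distinct hypotheses have distinct sale probabilities at that price.

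**Theorem 1.** *Suppose $q$ has finite support, every hypothesis is scarce or ample, at least one is scarce, and every fluid price is discriminative. If $m/\sqrt{\log n}\to\infty$, then*
$$\Delta_n^*(m)\approx Km\,\Psi\Big(\frac{\log n}m\Big),\qquad\Delta_n^{\rm cal}(m)\approx K\big(m(n^{1/m}-1)-\log n\big).$$

*Proof.* Under a scarce hypothesis, any policy is also available to a seller who knows that hypothesis. Under an ample hypothesis, regret is nonnegative. So Proposition 1 with $\chi=0$ and (5) give the lower bounds.

For the upper bounds we use a staged test in the manner of Simchi-Levi et al. (2014). Let $n_*=\Theta(\log n)$ be a power of two. If $m\le(\log n)^{3/4}$, use one stage of length $n_*$. Otherwise use stages of lengths $1,2,4,\dots,n_*$.

Post any fluid price in the first stage. After each stage, select the hypothesis whose sale probability is nearest to that stage's sale frequency, and post its fluid price in the next stage. After the last stage, keep the selected fluid price if the selected hypothesis is ample. If it is scarce, run $h$ or $h'$ for it with the remaining time, stock and budget. The dates used by $h'$ do not depend on the hypothesis, so that version is a calendar policy.

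By Hoeffding's inequality, a stage of length $k$ ends in a wrong selection with probability at most $2e^{-ck}$. Choose $n_*$ so that the last selection is wrong with probability at most $1/n$, which costs $O(1)$. With doubling stages, the expected number of learning periods at a wrong price is $O(1)$. With one stage it is $O(\log n)$, which is $o(M)$ because then $\ell\ge(\log n)^{1/4}$.

Under an ample hypothesis, the clairvoyant earns at most $n\max r_\theta$, and the correct fluid price stocks out with exponentially small probability. The remaining regret is $O(1)$.

Under a scarce hypothesis, apply identity (14) of the appendix to the $n_0=O(\log n)$ learning periods. There $|x_t-\bar s|=O(n_0/n)$. Each period adds $O(1)$ to the loss if its price is wrong, and $O(1/n)$ otherwise. The remaining stock is within $n_0+1$ of $(n-n_0)\bar s$, so Proposition 1 applies. The remaining budget $m'$ is $m-1$ with one stage and $m-O(\log\log n)$ with doubling stages. In both cases $m'\sim m$ and $\log(n-n_0)/m'$ satisfies the hypothesis of (7). Equation (5) completes the proof. □

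Theorem 1 and (3) give the table in §1. Regret is nonincreasing in $m$, so applying the theorem to $\max\{m,\lceil\log n\rceil\}$ gives a conclusion for arbitrary budgets.

**Corollary 1.** *For the demand models of Theorem 1 and any sequence $m=m(n)$, the regret $\Delta_n^*(m)$ is bounded if and only if $m=\Omega(\log^2n)$. The same holds for $\Delta_n^{\rm cal}(m)$.*

The random-arrival model of Simchi-Levi et al. (2014) corresponds to $\lambda(p,i)=y\varphi_i(p)$, with arrivals that do not buy also observed. Theorem 1 holds there too. Our policies ignore those observations, and a seller who knows the hypothesis can simulate them by randomizing.

## 5 Extended Model: A Continuum of Demand Hypotheses

### 5.1 Additional Assumptions

Now let $\theta$ range over a compact interval $\Theta$, and let $q$ have a positive Lipschitz density. The seller observes sales only. We assume that every $\theta$ is scarce, that $\lambda$ is $C^3$ on $\mathcal P\times\Theta$, and that
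$$\partial_\theta\lambda>0,\qquad\partial_\theta^2\log\lambda<0,\qquad\partial_\theta^2\log(1-\lambda)<0.$$
These inequalities are a form of the well-separated condition of Broder and Rusmevichientong (2012). They hold for an unknown market size $\lambda=\theta\varphi(p)$, for mixtures $\theta\varphi_1+(1-\theta)\varphi_2$ with $\varphi_1>\varphi_2$, and for logit demand with an unknown intercept.

### 5.2 The Cost of Learning

The reweighted prior of §4.1 also has a positive Lipschitz density. The next lemma shows that the posterior variance of the sale probability is close to $\sigma^2/t$ whenever prices have been nearly correct. Its proof does not use Lemmas 1–3.

**Lemma 4.** *Let $\chi=1$ and $d_t=\mathbb E[|\lambda_t-\bar s|\mathbf 1\{t<\zeta\}]$. Under every policy, $\mathbb E_t|\lambda_t-\hat\lambda_t|^3\le Ct^{-3/2}$ on $\{t<\zeta\}$, and*
$$\mathbb E\big[|tV_t-\sigma^2|\mathbf 1\{t<\zeta\}\big]\le C\Big(t^{-1/2}+d_t+\frac1t\sum_{j<t}d_j\Big).$$

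**Theorem 2.** *In the extended model, the optimal regret with unrestricted price changes is $K\log n+O(1)$. If $m/\sqrt{\log n}\to\infty$, then*
$$\Delta_n^*(m)-K\log n\approx Km\,\Psi\Big(\frac{2\log n}m\Big),\qquad\Delta_n^{\rm cal}(m)-K\log n\approx Km\,\psi\Big(\frac{2\log n}m\Big).$$

*Proof.* Take $\chi=1$, so that $L=2\log n$. Lemma 3 gives the unrestricted loss $L+O(1)$, and Proposition 1 gives the two restricted losses. Substitute them into (5). □

The normalized loss $L+m\Psi(L/m)$ is thus that of a seller who knows demand and faces $n^2$ periods. As in Corollary 1, staying within a constant of the unrestricted Bayes-optimal policy takes $\Theta(\log^2n)$ changes. For $\log n\ll m\ll\log^2n$, the restriction costs asymptotically $2K\log^2n/(3m)$, four times the formula for known demand.

## 6 Numerical Values

Integrating (2) gives
$$H(b)=\sum_{k\ge0}\frac{(-1)^kb^{2k+2}}{(k+1)(2k+1)!!}.$$
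The entries below are evaluations of this series, not simulations. The last column is the asymptotic factor by which preset dates raise the cost of the restriction.

| Threshold $b$ | $\ell=L/m$ | $\Psi(\ell)$ | $\psi(\ell)$ | $\psi/\Psi$ |
|---|---|---|---|---|
| 0.5 | 0.240 | 0.0101 | 0.0312 | 3.10 |
| 1.0 | 0.853 | 0.147 | 0.494 | 3.37 |
| 1.5 | 1.609 | 0.641 | 2.388 | 3.72 |
| 2.0 | 2.311 | 1.689 | 6.774 | 4.01 |

The ratio tends to $3$ as $\ell\to0$ and to $2e^\gamma=3.56\ldots$ as $\ell\to\infty$.

## 7 Conclusion

Under scarce inventory, one function $\Psi$ describes the cost of limiting price changes for known demand, for finitely many hypotheses, and for a continuous parameter. The demand model enters only through the constant $K$ and the length of the clock. The bound is approached by repricing when the expected leftover stock exceeds a fixed number of standard deviations.

Our formula does not cover budgets $m=O(\sqrt{\log n})$, the boundary case $r_\theta'(\bar s)=0$, or several products sharing resources.

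## Appendix

**Proof of Lemma 1.** Put $\varsigma^2=\hat\lambda_t(1-\hat\lambda_t)$. Then $\varsigma^2\ge c$ and $\varsigma^2=\sigma^2+O(|x_t-\bar s|+|w_t|)$. By Bayes' rule, observing $X_t$ moves the posterior mean of $\lambda(p_t,\theta)$ by $V_t(X_t-\hat\lambda_t)/\varsigma^2$. If the price is kept, the quantity $\tau_tw_t=\sigma\sqrt{v_t}\,z_t$ therefore changes by $-k_t(X_t-\hat\lambda_t)$, where $k_t=1+(\tau_t-1)V_t/\varsigma^2$. Hence
$$\xi_t=-\frac{k_t(X_t-\hat\lambda_t)}{\sigma\sqrt{v_{t+1}}},\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t^2=\frac{k_t^2\varsigma^2}{\sigma^2v_{t+1}}.$$

If $\chi=0$, then $k_t=1$ and $1/v_{t+1}=\rho_t-1$. If $\chi=1$, Lemma 4 gives $V_t\le C/t$. So $k_t\le Cn/t$ and
$$k_t=n/t+O\big(\tau_t|V_t-\sigma^2/t|+\tau_t|\varsigma^2-\sigma^2|/t\big).$$
In this case $v_{t+1}=(n+1)(\tau_t-1)/(t+1)$ is of order $n\tau_t/t$, and $(n/t)^2/v_{t+1}=a_t+O(a_t^2)$. The stated bounds on $\xi_t$ follow in both cases.

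Expand $H$ to second order around $\sqrt{\rho_t}\,z$. Since $H''$ and $H'''$ are bounded, replacing $\xi_t$ by $\sqrt{\rho_t-1}\,N$ changes the expectation of $H$ by $O(\eta_t)$. The first part of (4) then follows from (1). Finally,
$$\mathbb E_t(\sqrt{\rho_t}\,z+\xi_t)^2-z^2=(\rho_t-1)(z^2+1)+O(\eta_t)=a_t(z^2+1)+O(\eta_t),$$
because $a_t^2z^2\le a_tw_t^2/\sigma^2\le C\eta_t$. Subtracting gives the second part. □

**Proof of Lemma 2.** For $t<\zeta$ we have $x_{t+1}-x_t=(x_t-X_t)/(\tau_t-1)$. Thus
$$x_{t\wedge\zeta}-\bar s=\Xi_t+\sum_{j<t\wedge\zeta}\frac{w_j}{\tau_j-1},\qquad\Xi_t:=x_1-\bar s+\sum_{j<t\wedge\zeta}\frac{\hat\lambda_j-X_j}{\tau_j-1}.\tag{12}$$
Since $|x_1-\bar s|\le n^{-1/2}$ and $\sum_{j<t}(\tau_j-1)^{-2}\le2/\tau_t$, Burkholder's inequality gives $\|\Xi_t\|_6\le C\tau_t^{-1/2}$.

Let $Q=\sum_{j<\zeta}w_j^2$, so that $\mathbb EQ=\sigma^2S$. By Cauchy–Schwarz, $|x_{t\wedge\zeta}-\bar s|\le|\Xi_t|+\sqrt{2Q/\tau_t}$. If $\zeta<n$, it follows that $|\Xi_\zeta|>\delta/2$ or $\tau_\zeta\le8Q/\delta^2$. Therefore
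$$\mathbb E|x_{t\wedge\zeta}-\bar s|\le C\sqrt{\frac{1+S}{\tau_t}},\qquad\mathbb E\tau_\zeta\le1+CS+C\sum_t\tau_t\cdot\tau_t^{-3}\le C(1+S).\tag{13}$$

On $W_T$ we have $\sum a_t^{3/2}\le CT^{-1/2}$ and $\sum a_t^2\le C/T$. By (13) and Cauchy–Schwarz, the terms $a_t^{3/2}$, $a_t|x_t-\bar s|$ and $a_t|w_t|$ of $\eta_t$ each contribute at most $C\sqrt{(1+S)/T}$. The periods $t\ge\zeta$ contribute at most $\mathbb E\tau_\zeta/T$, which obeys the same bound because $T\ge1+S$.

The variance term vanishes if $\chi=0$. If $\chi=1$, then $t\ge T$ on $W_T$, and Lemma 4 bounds its contribution by
$$CT^{-1/2}+C\sum_j\frac{d_j}{\max\{j,T\}}.$$
Here $d_j\le Cj^{-1/2}+\mathbb E[|w_j|\mathbf 1\{j<\zeta\}]+C\sqrt{(1+S)/\tau_j}$. The first part sums to $O(T^{-1/2})$, and the second to $O(\sqrt{S/T})$ by Cauchy–Schwarz. For the third, use $\max\{j,T\}\ge\sqrt{jT}$ and $\sum_j(j\tau_j)^{-1/2}\le C$. This proves the first assertion.

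Outside $W_T$, either $\tau_t<2T$, or $\chi=1$ and $t<2T$. This gives the second assertion. The third follows by taking $T=1+S$ and using $\eta_t\le Ca_t$. □

**Proof of Lemma 3.** Let $r=r_\theta/\kappa(\theta)$. Extend it to a $C^2$ function on $\mathbb R$ by keeping $r''$ constant on each side of its domain. Uniformly in $\theta$, the function $r''$ is Lipschitz, $c_0\le-r''\le C_0$, and $r''(\bar s)=-1$. Define
$$D(y,x)=r(x)+r'(x)(y-x)-r(y).$$
Then $2D(y,x)\ge c_0(y-x)^2$, and
$$|2D(y,x)-(y-x)^2|\le C_0(y-x)^2\big(|x-\bar s|+|y-x|\big).$$

For $t<\zeta$, direct substitution gives
$$\tau_tr(x_t)-r(\lambda_t)-\tau_{t+1}r(x_{t+1})=D(\lambda_t,x_t)+\tau_{t+1}D(x_{t+1},x_t)+r'(x_t)(X_t-\lambda_t).\tag{14}$$
The last term has mean zero given $\theta$ and the past. Summing,
$$\sigma^2\Lambda=\mathbb E\sum_{t<\zeta}\Gamma_t+2\,\mathbb E\Big[\tau_\zeta r(x_\zeta)-\sum_{t\ge\zeta}\frac{p_tX_t}{\kappa(\theta)}\Big],\tag{15}$$
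where $\Gamma_t=2\,\mathbb E_t[D(\lambda_t,x_t)+\tau_{t+1}D(x_{t+1},x_t)]$.

The last term of (15) is at most $C\,\mathbb E\tau_\zeta$. To bound it below, consider the tangent to $r$ at $x_{\zeta-1}$. It dominates $r$. Its slope is positive by the choice of $\delta$, and its intercept is nonnegative because price decreases with the sale probability. Remaining sales cannot exceed $\tau_\zeta x_\zeta$. So, given $\theta$ and the history, expected remaining normalized revenue is at most $\tau_\zeta$ times the tangent's value at $x_\zeta$. That product is
$$\tau_\zeta r(x_\zeta)+\tau_\zeta D(x_\zeta,x_{\zeta-1})\le\tau_\zeta r(x_\zeta)+C.$$
Hence the last term of (15) is at least $-C$.

Next, $\mathbb E_t(x_t-X_t)^2=\sigma^2+O(|x_t-\bar s|+|w_t|)$, so
$$2\tau_{t+1}\mathbb E_tD(x_{t+1},x_t)=\sigma^2/\tau_t+O(\eta_t).$$
Also $\mathbb E_t(x_t-\lambda_t)^2=w_t^2+V_t$. We have $V_t\le Ca_t$ and $\mathbb E_t|x_t-\lambda_t|^3\le4|w_t|^3+C\eta_t$, using Lemma 4 when $\chi=1$. Together these give
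$$|\Gamma_t-\sigma^2a_t-w_t^2|\le C_0(\delta+|w_t|)w_t^2+C\eta_t.\tag{16}$$
We also have $\sum_{t<\zeta}a_t=L+O(1)-\sum_{t\ge\zeta}\eta_t$.

(a) If $|w_t|\le\delta$, then (16) gives $\Gamma_t\ge\sigma^2a_t+(1-C_0\delta)w_t^2-C\eta_t$. If $|w_t|>\delta$, then $a_t\le\eta_t/\delta$ and $\Gamma_t\ge c_0w_t^2$, so $\Gamma_t\ge\sigma^2a_t+c_0w_t^2-C\eta_t$. In both cases, for small $\delta$, the term involving $w_t^2$ is at least $cw_t^2$ and at least $(1-C_0\delta)\min\{w_t^2,c_0\delta^2\}$. Sum over $t<\zeta$ and apply Lemma 2. For the first inequality of (a), absorb $C\log(2+S)$ into the term $cS$ and the constant.

(b) By (12) and Minkowski's inequality,
$$\|x_{t\wedge\zeta}-\bar s\|_4\le C\tau_t^{-1/2}+C\beta\sum_{j<t}\big(\tau_j^{-3/2}+j^{-1/2}\tau_j^{-1}\big)\le C\beta\tau_t^{-1/2}.$$
Hence
$$\mathbb E\tau_\zeta=\sum_t\mathbb P(\zeta\le t)\le1+\sum_t\min\{1,C\beta^4\tau_t^{-2}\}\le C\beta^2.$$
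Since $|w|^3\le\delta w^2+w^4/\delta$ and $|w_t|\le1$,
$$\mathbb E\sum_{t<\zeta}|w_t|^3\le\delta\sigma^2S+C\sum_t\min\{1,\beta^4a_t^2\}\le\delta\sigma^2S+C\beta^2.$$
Substitute these bounds and (16) into (15). Lemma 2 and $C\log(2+S)\le\delta S+O(1)$ finish the proof. □

**Proof of Lemma 4.** The case $t=1$ is trivial. Fix $t\ge2$ and work on $\{t<\zeta\}$. Unconditional expectations below are restricted to this event, and martingales are stopped at $\zeta$.

Let $\Phi$ be the log-likelihood of $X_1,\dots,X_{t-1}$. It satisfies $ct\le-\Phi''\le Ct$ and $|\Phi'''|\le Ct$. Let $\hat\theta$ maximize $\Phi$ on $\Theta$. Let $q_1$ be the reweighted prior density, $q_t\propto q_1e^\Phi$ the posterior density, and $\bar\theta$ the posterior mean.

On each side of $\hat\theta$, the likelihood $e^{\Phi(\vartheta)}$ is $e^{-ct(\vartheta-\hat\theta)^2/2}$ times a nonincreasing function of $|\vartheta-\hat\theta|$. Since $q_1$ is bounded above and below, comparison with a half-normal law gives $\mathbb E_t|\theta-\hat\theta|^3\le Ct^{-3/2}$. Thus
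$$|\bar\theta-\hat\theta|\le Ct^{-1/2},\qquad\mathbb E_t|\theta-\bar\theta|^3\le Ct^{-3/2}.\tag{17}$$
The first claim follows because $\lambda$ is Lipschitz.

Integrate $(\vartheta-\bar\theta)q_t'(\vartheta)$ by parts, expand $\Phi'$ around $\bar\theta$, and use (17). This gives
$$-\Phi''(\bar\theta)\operatorname{Var}_t\theta=1-B+O(t^{-1/2}),\qquad B=\sum_{\vartheta\in\partial\Theta}|\vartheta-\bar\theta|\,q_t(\vartheta).\tag{18}$$

For an endpoint $\vartheta$, the ratio $q_t(\vartheta)/q_1(\vartheta)$ is the likelihood ratio of the history under $\theta=\vartheta$ against $\mathbb P$. The corresponding term of $B$ therefore has expectation $q_1(\vartheta)\,\mathbb E_{\theta=\vartheta}|\bar\theta-\vartheta|$. Strong concavity gives $|\hat\theta-\vartheta|\le|\Phi'(\vartheta)|/(ct)$. Under $\theta=\vartheta$, the score $\Phi'(\vartheta)$ is a martingale with bounded increments. Together with (17), this shows $\mathbb EB\le Ct^{-1/2}$.

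Let $I(p,\theta)=(\partial_\theta\lambda)^2/(\lambda(1-\lambda))$ be the Fisher information, and let $I^\circ$ be its value at the true $\theta$ and the fluid price of $\theta$. The distance from $p_j$ to that price is at most $C|\lambda_j-\bar s|$. Given $\theta$, the process $\Phi''(\theta)+\sum_{j<t}I(p_j,\theta)$ is a martingale with bounded increments. Also $|\Phi''(\bar\theta)-\Phi''(\theta)|\le Ct|\bar\theta-\theta|$. Hence
$$\mathbb E\big|\Phi''(\bar\theta)/t+I^\circ\big|\le C\Big(t^{-1/2}+\frac1t\sum_{j<t}d_j\Big).$$
Since $t\operatorname{Var}_t\theta\le C$, equation (18) shows that $\mathbb E|tI^\circ\operatorname{Var}_t\theta-1|$ obeys the same bound.

Finally, a Taylor expansion and (17) give
$$tV_t=\big(\partial_\theta\lambda(p_t,\bar\theta)\big)^2\,t\operatorname{Var}_t\theta+O(t^{-1/2}),$$
and $(\partial_\theta\lambda(p_t,\bar\theta))^2=\sigma^2I^\circ+O(|\bar\theta-\theta|+|\lambda_t-\bar s|)$. Combining these estimates proves the second claim. □

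## References

Åström, K. J. and Bernhardsson, B. (2002). Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In *Proceedings of the 41st IEEE Conference on Decision and Control*.

Barro, R. J. (1972). A theory of monopolistic price adjustment. *Review of Economic Studies*, 39(1):17–26.

Broder, J. (2011). *Online Algorithms for Revenue Management*. PhD thesis, Cornell University.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980.

Bumpensanti, P. and Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7):2993–3009.

Chen, B., Chao, X., and Wang, Y. (2020). Data-based dynamic pricing and inventory control with censored demand and limited price changes. *Operations Research*, 68(5):1445–1456.

Chen, Q., Jasin, S., and Duenyas, I. (2016). Real-time dynamic pricing with minimal and flexible price adjustment. *Management Science*, 62(8):2437–2455.

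Chen, Q., Jasin, S., and Duenyas, I. (2021). Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. *Operations Research*, 69(2):560–573.

Cheung, W. C., Simchi-Levi, D., and Wang, H. (2017). Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 65(6):1722–1731.

Dixit, A. (1991). Analytical approximations in models of hysteresis. *Review of Economic Studies*, 58(1):141–151.

Fukasawa, M. (2014). Efficient discretization of stochastic integrals. *Finance and Stochastics*, 18(1):175–208.

Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8):999–1020.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586.

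Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 62(5):1168–1178.

Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *Annals of Statistics*, 7(6):1196–1221.

Li, G., Wang, Z., and Zhang, J. (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Simchi-Levi, D., Wang, H., and Weinstein, A. M. (2014). Dynamic pricing and demand learning with limited price experimentation. Working paper, MIT.

Simchi-Levi, D., Xu, Y., and Zhao, J. (2019). Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

Wang, Y. and Wang, H. (2022). Constant regret resolving heuristics for price-based revenue management. *Operations Research*, 70(6):3538–3557.
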